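\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\II}{\mathbb I}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\cK}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\cay}{cay}

\begin{document}

\title{Minimum-Effort Control of the $n$-Dimensional Rigid Body: Approximation Guarantees and Hardness of Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trajectory optimizers on Lie groups, such as Differential Dynamic Programming (DDP), handle high-dimensional systems by settling for local solutions. We show that, unless $\mathrm P=\mathrm{NP}$, this concession is necessary even for a fully actuated rigid body on $SO(n)$ with a quadratic torque cost and no path constraints, when $n$ is part of the input. For an explicit body of any sufficiently small fixed asymmetry $\epsilon$, it is NP-hard to approximate the cost of the best rest-to-rest maneuver within a factor $1+c\epsilon^2$, where $c>0$ is an absolute constant. The order $\epsilon^2$ is sharp: the eigenaxis maneuver is within $1+20\epsilon^2$ of the global optimum when $\epsilon\le1/4$, and within a factor $10$ for every body. Hardness of approximation also holds for a spherical body with a small boundary spin, that is, for Riemannian cubics of the bi-invariant metric. The rest-to-rest hardness carries over to the discrete problem solved by DDP, for a fine time-step and a large terminal weight.
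\end{abstract}

\section{Introduction}
The attitude of a rigid body is the standard test case of geometric optimal control. Its configuration space is a compact Lie group, its dynamics are quadratic, and the usual cost is the integral of the squared torque. The same equations make sense on $SO(n)$ for every $n$ \cite{manakov}. For a spherical body, their optimal trajectories are the Riemannian cubics of \cite{nhp}, which are widely used for interpolation on groups.

Many numerical methods exploit this structure. They include direct methods based on variational integrators \cite{kobilarov}, the projection operator approach \cite{saccon}, and recent interior-point and Lagrange--Newton schemes \cite{lieipm,weigl}. Boutselis and Theodorou \cite{bt} extended Differential Dynamic Programming (DDP) \cite{jm} to Lie groups, studied its convergence to stationary points, and tested it on a rest-to-rest maneuver of a mildly asymmetric satellite. They motivated a local method by the difficulty of finding the global minimum in high dimension. This raises two questions. Is the loss of global optimality unavoidable for such a simple system? If so, how large must the loss be?

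Existing guarantees do not answer them. Global convergence theorems for DDP usually concern stationary points \cite{bt,xu}. Convergence to a global minimum was proved in \cite{roulet}, but for costs that depend on the state only and dynamics with a surjective control Jacobian. Global optimality has been established for special families of problems \cite{chirikjian}, and it can be certified numerically in three dimensions by moment relaxations \cite{teng}. For a spherical body that starts and ends at rest, the solution is a reparametrized geodesic \cite{zefran}, known as the eigenaxis maneuver.

Known hardness results do not apply either. In control and motion planning they typically encode a combinatorial problem in the dynamics or in a set of obstacles \cite{blondel,canny}. Quadratic optimization over orthogonal matrices and Grassmannians is hard as well \cite{brs,lly}, but there the quadratic form is part of the input. In the problem studied here, the body and the cost are fixed in each dimension. Only the target attitude is available to encode an instance.

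In this paper we answer both questions for the rigid body on $SO(n)$, with $n$ part of the input. The contributions are the following:
\begin{itemize}
\item We prove that the optimal rest-to-rest cost is NP-hard to approximate within a factor $1+c\epsilon^2$. Here $c>0$ is absolute, $\epsilon$ is any sufficiently small fixed rational asymmetry, and the mass matrix of the body has only two eigenvalues (Theorem \ref{th:hard}-(i)).
\item We show that the order $\epsilon^2$ is sharp. In every dimension and for every target, the eigenaxis maneuver is within $1+20\epsilon^2$ of the rest-to-rest optimum if $\epsilon\le1/4$. It is within a factor $10$ for any inertia (Theorem \ref{th:eig}).
\item We prove the same hardness for a spherical body whose initial and final spins are equal and of order $\epsilon$ (Theorem \ref{th:hard}-(ii)). Thus minimum-acceleration interpolation on $SO(n)$ has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
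\item We transfer the first result to the $n$-dimensional version of the discrete, penalized problem of \cite{bt}, with $n^3$ steps and terminal weight $n^3$ (Corollary \ref{cor:ddp}).
\end{itemize}

The reduction uses targets close to $-I$. The shortest paths from $I$ to $-I$ form a large family, indexed by complex structures, as in Bott's periodicity theorem \cite[\S24]{milnor}. A small asymmetry or spin makes the cost vary over this family. We compute the variation with an error that is uniform in the dimension, and then choose the target so that minimizing it amounts to finding a maximum cut. The last step borrows the idea, familiar from quantum expanders \cite{harrow}, that a group with a spectral gap can constrain a large matrix through a bounded number of commutators.

Section \ref{sec:prel} fixes the notation and states the results that we quote. Section \ref{sec:prob} defines the problem and analyzes the eigenaxis maneuver. Section \ref{sec:exp} expands the optimal cost, and section \ref{sec:hard} proves the hardness theorem. Section \ref{sec:ddp} treats the discrete problem, and section \ref{sec:conc} concludes. Several proofs are deferred to the appendices.

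\section{Preliminaries and Notation}\label{sec:prel}
We write $\ip XY:=\tr(X^\top Y)$, $\|X\|$ for the Frobenius norm, and $\|X\|_\op$ for the operator norm. A \emph{contraction} is a matrix with $\|X\|_\op\le1$. We set $\sym X:=\frac12(X+X^\top)$, and use $\|XY\|\le\|X\|_\op\|Y\|$ without comment. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants and bounds, which \emph{never depend on the dimension}. A matrix is $O_\op(a)$ if its operator norm is $O(a)$. Integrals are over $[0,1]$, and $H^1_0$ consists of the $H^1$ functions that vanish at both ends.

We also need the following notions.

\textbf{Complex structures.} For even $n$, let
\[\cK_n:=\{K\in\so(n):K^2=-I\}.\]
Each $K\in\cK_n$ is orthogonal, and $e^{\pi sK}=\cos(\pi s)I+\sin(\pi s)K$ joins $I$ to $-I$. If $W\in\so(n)$ anticommutes with $K$, then $Ke^W$ is orthogonal with square $-I$, so it lies in $\cK_n$.

\textbf{Two time scales.} Let $\sigma(t):=3t^2-2t^3$. Then $\dot\sigma=6t(1-t)$, $\int\ddot\sigma^2dt=12$ and $\int\dot\sigma^4dt=72/35$. A function of $t$ is also regarded as a function of $s=\sigma(t)$. Dots denote derivatives in $t$, and primes denote derivatives in $s$.

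\textbf{Maximum cut.} Consider a graph on $\nu$ vertices. For $x\in\{\pm1\}^\nu$, let $\mu(x)$ count the edges whose ends have equal signs, and let $\mu_\star:=\min_x\mu(x)$. There is $\gamma_0>0$ for which the following problem is NP-hard \cite{bk}: given a graph of maximum degree three and a number $b$, distinguish $\mu_\star\le b$ from $\mu_\star\ge b+\gamma_0\nu$. We may take the graph to be simple, since replacing each edge by a path of length three preserves $\mu_\star$.

\textbf{Property (T).} The group $SL_3(\mathbb Z)$ is generated by the six elementary matrices $I+e_ie_j^\top$, $i\ne j$, and has Kazhdan's property (T) \cite{bhv}. That is, in any unitary representation, the distance from a vector $\psi$ to the subspace of invariant vectors is at most $C\max_g\|g\psi-\psi\|$, where $g$ runs over these generators.

\section{The minimum-effort problem and its approximation}\label{sec:prob}
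\subsection{Problem definition}
A rigid body in $\mathbb R^n$ has a symmetric positive definite mass matrix $\Lambda$, and an inertia operator $\II\Omega:=\Lambda\Omega+\Omega\Lambda$ on $\so(n)$. We consider the problem
\begin{equation}\label{prob}
\begin{split}
&J_\star:=\inf_u J,\qquad J:=\int\|u\|^2dt,\\
\text{s.t.}\quad&\dot R=R\Omega,\quad\II\dot\Omega=[\II\Omega,\Omega]+u,\\
&R(0)=I,\quad R(1)=R_d,\quad\Omega(0)=\Omega(1)=\bar\Omega,
\end{split}
\end{equation}
where $R_d\in SO(n)$ and $u\in L^2([0,1];\so(n))$. The maneuver is \emph{rest-to-rest} if $\bar\Omega=0$. For $n=3$, these are the fully actuated satellite equations of \cite{bt}. Note that
\begin{equation}\label{gyro}
[\II\Omega,\Omega]=[\Lambda,\Omega^2].
\end{equation}

The \emph{asymmetry} of the body is $\epsilon:=(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$, in terms of the eigenvalues of $\Lambda$. Scaling $\Lambda$ multiplies the costs of all trajectories by the same number. Hence we may write $\Lambda=\frac12(I+\epsilon\Sigma)$ with $\|\Sigma\|_\op\le1$. For $\omega\in\so(n)$ we then have
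\begin{equation}\label{inertia}
\|\II\omega\|^2=\tr\big((I+2\epsilon\Sigma)\omega^\top\omega\big)+\tfrac{\epsilon^2}{4}\|\Sigma\omega+\omega\Sigma\|^2.
\end{equation}

To \emph{approximate $J_\star$ within a factor $\alpha$} means to output a number in $[J_\star/\alpha,\alpha J_\star]$. The input is a matrix $R_d$ with rational entries.

\subsection{Two quadratic forms}
For $z\in H_0^1$, and for $g\in H^1(ds)$ with $g(1)=-g(0)$, define
\begin{align*}
Q_1(z)&:=\int\big(\|\dot z\|^2-12\|z\|^2/\dot\sigma\big)dt,\\
Q_2(g)&:=\int\big(\|g'\|^2-\pi^2\|g\|^2\big)ds.
\end{align*}
The functions may take values in any Euclidean space. Both forms are nonnegative by classical inequalities of Hardy and Wirtinger type \cite{hlp}. We need to know what happens when they are small.

\begin{lemma}\label{lem:forms}
(i) $Q_1$ is unchanged by adding $\dot\sigma X$ with $X$ constant. With $\bar z:=\int z\,dt$, one has $Q_1(z)\ge\frac23\int\|\dot z-\ddot\sigma\bar z\|^2dt$.

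(ii) $Q_2$ is nonnegative, and is unchanged by adding $\cos(\pi s)X+\sin(\pi s)Y$. Each $g$ is within $C\sqrt{Q_2(g)}$ of such a function in $H^1(ds)$.

(iii) If $g$ is a path in $SO(n)$ from $I$ to $-I$, then there is $K\in\cK_n$ with $\|g-e^{\pi sK}\|_{H^1(ds)}\le C\sqrt{Q_2(g)}$. The functions $g^\top g'-\pi K$ and $g'g^\top-\pi K$ obey the same bound in $L^2(ds)$.
\end{lemma}
\begin{proof}
See appendix \ref{app:forms}.
\end{proof}

The spatial momentum $m:=R(\II\Omega)R^\top$ satisfies $\dot m=RuR^\top$. For a rest-to-rest maneuver $m\in H^1_0$, and $Q_1(m)\ge0$ gives
\begin{equation}\label{kin}
J\ge12\int\|\II\omega\|^2ds,\qquad\omega:=R^\top R'=\Omega/\dot\sigma.
\end{equation}

\subsection{The eigenaxis maneuver}
Choose $X\in\so(n)$ with $e^X=R_d$ and $\|X\|_\op\le\pi$. The eigenaxis maneuver is $R(t)=e^{\sigma(t)X}$. By \eqref{gyro}, its control is $\ddot\sigma\II X-\dot\sigma^2[\Lambda,X^2]$. Since $\int\ddot\sigma\dot\sigma^2dt=0$, its cost is
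\begin{equation}\label{Je}
J_e=12\|\II X\|^2+\tfrac{72}{35}\|[\Lambda,X^2]\|^2.
\end{equation}

\begin{theorem}\label{th:eig}
Let $\bar\Omega=0$. For all $n$, $\Lambda$ and $R_d$, one has $J_e\le10J_\star$. If the asymmetry satisfies $\epsilon\le1/4$, then $J_e\le(1+20\epsilon^2)J_\star$.
\end{theorem}
\begin{proof}
In an eigenbasis of $\Lambda$, the operators $\II$ and $[\Lambda,\cdot]$ multiply the entry $(i,j)$ by $\lambda_i+\lambda_j$ and $\lambda_i-\lambda_j$. Hence $2\|\omega\Lambda\|^2\le\|\II\omega\|^2\le4\|\omega\Lambda\|^2$, and
\[\|[\Lambda,X^2]\|^2\le2\|X^2\Lambda\|^2\le2\pi^2\|X\Lambda\|^2.\]
Also $(R_d-I)^\top(R_d-I)\succeq\frac4{\pi^2}X^\top X$. So \eqref{kin} yields
\[J\ge24\int\|R'\Lambda\|^2ds\ge24\|(R_d-I)\Lambda\|^2\ge\tfrac{96}{\pi^2}\|X\Lambda\|^2.\]
By \eqref{Je}, $J_e\le(48+\frac{144}{35}\pi^2)\|X\Lambda\|^2$. The quotient of the two constants is less than $9.2$, which proves the first claim.

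For the second claim, set
\[D:=I+2\epsilon\Sigma\succ0,\quad T:=X^\top X,\quad\Delta:=\pi^2I-T\succeq0.\]
Write a feasible path as $R=e^{sX}(I+y)$. Then $e^{sX}y$ vanishes at both ends, and orthogonality gives $y+y^\top=-y^\top y=-yy^\top$. Expand $R'^\top R'$, integrate the cross terms by parts, and apply Wirtinger's inequality to $e^{sX}yv$ for every vector $v$. This gives
\begin{align*}
\int R'^\top R'ds&\succeq T+\int(\pi^2y^\top y+Ty+y^\top T)ds\\
&=T-\int(\Delta y+y^\top\Delta)ds.
\end{align*}
We take the trace against $D$. Put $p:=\|\Delta^{1/2}y\|$, so that $-2\tr(\Delta y)=p^2$ and $\|\Delta y\|\le\pi p$. Since $\pi^2I=\Delta+T$, and $\Delta\Sigma\Delta$ is symmetric,
\begin{align*}
\pi^2|\tr(\Sigma\Delta y)|&\le\tfrac12|\tr(\Delta\Sigma\Delta yy^\top)|+|\tr(T\Sigma\Delta y)|\\
&\le\tfrac12\pi^2p^2+\pi^2\|X\|p.
\end{align*}
Therefore
\[-2\tr(D\Delta y)\ge(1-2\epsilon)p^2-4\epsilon\|X\|p\ge-8\epsilon^2\|X\|^2.\]
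Together with \eqref{inertia} and \eqref{kin}, this shows that
\[J_\star\ge12\big(\tr(DT)-8\epsilon^2\|X\|^2\big).\]
On the other hand, \eqref{inertia} and \eqref{Je} give
\[J_e\le12\big(\tr(DT)+(1+\tfrac{6}{35}\pi^2)\epsilon^2\|X\|^2\big).\]
Thus $J_e-J_\star\le12\cdot10.7\,\epsilon^2\|X\|^2$. Finally, $\|\II\omega\|\ge\frac34\|\omega\|$, and the computation above with $D=I$ gives $\int\|\omega\|^2ds\ge\|X\|^2$. So $J_\star\ge12\cdot\frac9{16}\|X\|^2$, and the claim follows.
\end{proof}

\section{Second-order expansions of the optimal cost}\label{sec:exp}
We now study targets near $-I$. The optimal cost is then of order $n$, and the part that depends on the choice of path is of order $\epsilon^2n$. We need an error $O(\epsilon^3n)$. A Taylor expansion of the control problem does not give this, because a bound on the cost controls a trajectory in the Frobenius norm only. We use the forms $Q_1$ and $Q_2$ instead.

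\emph{Asymmetric body at rest:} For $n=2N$, let
\begin{equation}\label{body}
\Lambda_\epsilon:=\tfrac12\diag\big((1+\epsilon)I_N,(1-\epsilon)I_N\big).
\end{equation}
Write $\dg\omega$ for the part of $\omega$ in the two diagonal $N\times N$ blocks. The last term of \eqref{inertia} is then $\epsilon^2\|\dg\omega\|^2$.

\begin{lemma}\label{lem:rest}
Let $\Lambda=\Lambda_\epsilon$ with $\epsilon\le1/4$, $\bar\Omega=0$, and $R_d=-e^{\epsilon^2B}$, where $B\in\so(n)$ and $\|B\|_\op\le1$. Then, up to an error $O(\epsilon^3n)$,
\[J_\star=12\pi^2n+\epsilon^2\min_{K\in\cK_n}\big(12\pi^2\|\dg K\|^2+24\pi\ip KB\big).\]
\end{lemma}
\begin{proof}
For the upper bound, fix $K$ and take $R=e^{s\epsilon^2B}e^{\pi sK}$. Then $\omega=\pi K+\epsilon^2B_s$ with $B_s:=e^{-\pi sK}Be^{\pi sK}$. We have $\omega^2=-\pi^2I+O_\op(\epsilon^2)$, so the gyroscopic term \eqref{gyro} is $O_\op(\epsilon^3)$. (This reflects the fact that complex structures are steady rotations of every body; cf. \cite{izosimov}.) Hence
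\[u=\pi\ddot\sigma\II K+\epsilon^2(\ddot\sigma B_s+\dot\sigma^2B_s')+O_\op(\epsilon^3).\]
Here $\|\II K\|^2=n+\epsilon^2\|\dg K\|^2$ by \eqref{inertia}. Moreover $\II K=K+O_\op(\epsilon)$, $\ip K{B_s}=\ip KB$ and $\ip K{B_s'}=0$. Integrating $\|u\|^2$ gives the upper bound.

For the lower bound, it suffices to consider feasible paths with $J=O(n)$. Write $R=e^{s\epsilon^2B}g$, so that $g$ joins $I$ to $-I$, and $\omega=\xi+\epsilon^2g^\top Bg$ with $\xi:=g^\top g'$. By \eqref{kin}, $\int\|\xi\|^2ds=O(n)$ and
\[\tfrac1{12}J\ge\int\big(\|\II\xi\|^2+2\epsilon^2\ip{g'g^\top}B\big)ds-C\epsilon^3n.\]
The first term of \eqref{inertia} is the sum of the squared speeds of the columns of $g$, with weights $1\pm2\epsilon$. These weights are at least $\frac12$ and sum to $n$. Each column has energy at least $\pi^2$, and the excesses sum to $Q_2(g)$. Therefore
\[\int\|\II\xi\|^2ds\ge\pi^2n+\tfrac12Q_2(g)+\epsilon^2\int\|\dg\xi\|^2ds.\]
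Take $K$ from Lemma \ref{lem:forms}-(iii), and replace $\xi$ and $g'g^\top$ by $\pi K$ in the two terms of order $\epsilon^2$. This loses at most $C\epsilon^2\sqrt{nQ_2(g)}\le\frac12Q_2(g)+C\epsilon^4n$, which completes the proof.
\end{proof}

\emph{Spherical body with spin:} For $\Lambda=\frac12I$, the cost is $\int\|\dot\Omega\|^2dt$. A small spin now plays the role of the asymmetry.

\begin{lemma}\label{lem:spin}
There is an absolute constant $\kappa>0$ with the following property. Let $n$ be even and $\epsilon\le1/4$. Let $A,B\in\so(n)$ with $\|A\|_\op\le10$ and $\|B\|_\op\le1$. If $\Lambda=\frac12I$, $\bar\Omega=\epsilon A$ and $R_d=-e^{\epsilon^2B}e^{\epsilon A}$, then, up to an error $O(\epsilon^3n)$,
\[J_\star=12\pi^2n+\epsilon^2\min_{K\in\cK_n}\big(\kappa\|[A,K]\|^2+24\pi\ip KB\big).\]
\end{lemma}
\begin{proof}
See appendix \ref{app:spin}.
\end{proof}

\section{Hardness analysis}\label{sec:hard}
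In both expansions the quadratic term is fixed, and the target supplies an arbitrary small linear term. We show that this is enough to encode maximum cut. The intermediate problem is to minimize
\begin{equation}\label{f}
f(X):=\|[A,X]-Y\|^2
\end{equation}
over orthogonal matrices or over complex structures.

Fix a simple graph of maximum degree three, with $\nu$ vertices and adjacency matrix $\Gamma$. Let $\tau\in(0,1)$ be a rational parameter. Choose a prime $p$ such that $q:=p^2+p+1\ge\max(\nu,\tau^{-2})$, and set $L:=\nu q$. We identify $x\in\mathbb C^\nu$ with the diagonal matrix $\diag(x)$.

We define eight $L\times L$ permutation matrices $U_3,\dots,U_{10}$. Let $U_3:=I$. The six generators of $SL_3(\mathbb Z)$ permute the $q$ points of the projective plane over $\mathbb F_p$. Let $U_4,\dots,U_9$ be $I_\nu$ tensored with these permutations. Finally, let $U_{10}:=\diag(S,S^2,\dots,S^\nu)$, where $S$ is a cyclic shift of order $q$. Every $U_j$ commutes with every $x\otimes I_q$. The first lemma is an approximate converse.

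\begin{lemma}\label{lem:rigid}
For each contraction $X\in\mathbb C^{L\times L}$ there is $x\in\mathbb C^\nu$ with
\[\|X-x\otimes I_q\|^2\le C\Big(\nu+\sum_j\|[U_j,X]\|^2\Big).\]
\end{lemma}
\begin{proof}
See appendix \ref{app:rigid}.
\end{proof}

Set $N:=20L$, and identify $\mathbb R^N$ with $(\mathbb C^L)^{10}$. A complex matrix then acts as a real one, whose transpose is the complex adjoint and whose squared Frobenius norm is twice the complex one. Define
\begin{equation}\label{A}
A:=\mathrm i\,\diag(I_L,2I_L,\dots,10I_L)\in\so(N).
\end{equation}
Let $Z^-$ be the skew-symmetric $10\times10$ block matrix whose nonzero blocks above the diagonal are
\[Z_{12}=\tau\,\Gamma\otimes I_q,\quad Z_{1j}=I,\quad Z_{2j}=U_j\quad(3\le j\le10).\]
Let $Z^+$ be obtained from $Z^-$ by also setting $Z_{34}=Z_{43}=I$. Both have operator norm $O(1)$.

\begin{lemma}\label{lem:cut}
Let $f_\star$ be either the minimum of $f$ over $\cK_N$ with $Y=\tau^2Z^-$, or its minimum over all orthogonal $N\times N$ matrices with $Y=\tau^2Z^+$. In both cases,
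\[f_\star=\tau^6N\Big(\frac{2\mu_\star}{5\nu}+O(\tau)\Big).\]
\end{lemma}
\begin{proof}
Write $Y=\tau^2Z$. For a complex block-diagonal matrix $\hat X=\diag(X_1,\dots,X_{10})$, the diagonal blocks of $2\sym(\hat X^\top Z)$ vanish. Its blocks above the diagonal vanish too, except for
\begin{equation}\label{blocks}
\begin{split}
&\tau\big(X_1^*(\Gamma\otimes I_q)-(\Gamma\otimes I_q)X_2\big),\\
&X_1^*-X_j,\qquad X_2^*U_j-U_jX_j\qquad(j\ge3),
\end{split}
\end{equation}
and, if $Z=Z^+$, the block $X_3^*+X_4$. For $x\in\{\pm1\}^\nu$ we have $\|x\Gamma+\Gamma x\|^2=8\mu(x)$. So if $X_1=X_2=\mathrm ix\otimes I_q$, the blocks $(1,2)$ and $(2,1)$ together contribute $8\tau^2q\mu(x)$ to the real squared norm of $\sym(\hat X^\top Z)$.

We first prove the upper bound. Take an optimal $x$, and let $X_1=X_2=\mathrm ix\otimes I_q$ and $X_j=-X_1$ for $j\ge3$. Then $\hat X\in\cK_N$ commutes with $A$, and all the listed blocks but the first are zero. The skew part $T$ of $\hat X^\top Z$ has zero diagonal blocks. Hence $[A,W]=T$ has the skew solution with $W_{jj}:=0$ and $W_{jk}:=T_{jk}/(\mathrm i(j-k))$, and $W=O_\op(1)$. The orthogonal matrix $X:=\hat Xe^{\tau^2W}$ satisfies
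\[[A,X]-Y=-\tau^2\hat X\sym(\hat X^\top Z)+O_\op(\tau^4).\]
Thus $\sqrt{f(X)}\le\tau^3\sqrt{8q\mu_\star}+C\tau^4\sqrt L$. If $Z=Z^-$, then $T=\frac12[Z,\hat X]$ anticommutes with $\hat X$. This relation holds block by block, so $W$ inherits it, and $X\in\cK_N$.

For the lower bound, let $X$ be a minimizer. The upper bound gives $f(X)\le C\tau^6L$, and so $\|[A,X]\|\le C\tau^2\sqrt L$. Let $\hat X$ now be the average of $e^{tA}Xe^{-tA}$ over $t\in[0,2\pi]$. This is a contraction, and it is the orthogonal projection of $X$ onto the commutant of $A$. That commutant consists of the complex block-diagonal matrices. The eigenvalues of $[A,\cdot]$ lie in $\mathrm i\mathbb Z$, so
\begin{equation}\label{close}
\|X-\hat X\|\le\|[A,X]\|\le C\tau^2\sqrt L.
\end{equation}
The matrix $X^\top[A,X]=X^\top AX-A$ is skew. Therefore
\begin{equation}\label{symlow}
\begin{split}
\sqrt{f(X)}&\ge\tau^2\|\sym(X^\top Z)\|\\
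&\ge\tau^2\|\sym(\hat X^\top Z)\|-C\tau^4\sqrt L.
\end{split}
\end{equation}

Write $P\approx Q$ if $\|P-Q\|\le C\tau\sqrt L$. By \eqref{symlow}, every block of $\sym(\hat X^\top Z)$ is $\approx0$. From \eqref{blocks} we get $X_j\approx X_1^*$ for $j\ge3$. Since $U_3=I$, we get $X_2\approx X_1$, and then $[U_j,X_1^*]\approx0$ for all $j$. Furthermore, $X_1^*\approx-X_1$. Indeed, this holds exactly if $X\in\cK_N$, and it follows from the block $(3,4)$ if $Z=Z^+$.

Now apply Lemma \ref{lem:rigid} to $X_1^*$, noting that $\nu\le\tau^2L$. It follows that $X_1\approx\mathrm iy\otimes I_q$, where $\mathrm iy\otimes I_q$ is the orthogonal projection of $X_1$ onto the matrices of this form with $y\in\mathbb R^\nu$. Since $X_1$ is a contraction, $|y_v|\le1$. By \eqref{close}, $\|\hat X\|^2\ge N-C\tau^4L$. Every block has complex squared norm at most $L$, so that of $X_1$ is at least $L-C\tau^4L$. Pythagoras' theorem then gives
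\[q\sum_v(1-|y_v|)^2\le q\sum_v(1-y_v^2)\le C\tau^2L.\]
Rounding $y$ to a sign vector $x$, we obtain $X_1\approx X_2\approx\mathrm ix\otimes I_q$. We now keep only the blocks $(1,2)$ and $(2,1)$ in \eqref{symlow}. They carry a factor $\tau$, so
\[\sqrt{f(X)}\ge\tau^3\sqrt{8q\mu(x)}-C\tau^4\sqrt L.\]
Since $\mu(x)\ge\mu_\star$, $\mu_\star\le3\nu/2$ and $8q=2N/(5\nu)$, the two bounds prove the lemma.
\end{proof}

The function in Lemma \ref{lem:spin} already has the form \eqref{f}, up to constants. The function in Lemma \ref{lem:rest} needs one more step.

\begin{lemma}\label{lem:lift}
Let $Y=\tau^2Z^+$, and let $f_\star$ be the minimum of $f$ over orthogonal matrices. For $0<\rho<1$, set
\[B_0:=\begin{bmatrix}-2\rho A&\frac12\rho^2[A,Y]\\-\frac12\rho^2[A,Y]^\top&2\rho A\end{bmatrix}.\]
Then, up to an error $O(\rho^3N)$,
\begin{multline*}
\min_{K\in\cK_{2N}}\big(\|\dg K\|^2+\ip K{B_0}\big)\\
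=\tfrac12\rho^2\big(f_\star-\|Y\|^2-4\|A\|^2\big).
\end{multline*}
\end{lemma}
\begin{proof}
See appendix \ref{app:lift}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:hard}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for each fixed rational $\epsilon\in(0,\epsilon_0]$. Given $n$ and a rational $R_d\in SO(n)$, it is NP-hard to approximate the optimal cost of \eqref{prob} within a factor $1+c\epsilon^2$, in each of these two cases:

(i) $\Lambda=\Lambda_\epsilon$ as in \eqref{body}, and $\bar\Omega=0$;

(ii) $\Lambda=\frac12I$, and $\bar\Omega=\epsilon A$ with $A$ as in \eqref{A}.
\end{theorem}
\begin{proof}
Given a graph, we construct $R_d$. We use the Cayley transform $\cay(X):=(I+\frac12X)(I-\frac12X)^{-1}$. It maps rational skew matrices to rational rotations in polynomial time, and $\cay(X)=e^X+O_\op(\|X\|_\op^3)$. The rational constants $\tau$ and $\rho$ are chosen below.

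In case (i), let $n=2N$ and $Y=\tau^2Z^+$. Let $\tilde B$ be $\frac\pi2B_0$, with the scalar $\frac\pi2$ replaced by a rational number within $\epsilon$ of it. Set $R_d:=-\cay(\epsilon^2\tilde B)$. Then $R_d=-e^{\epsilon^2B}$ with $B=\frac\pi2B_0+O_\op(\epsilon)$, and $\|B\|_\op\le1$ if $\rho$ and $\epsilon$ are small. The error in $B$ changes $\ip KB$ by $O(\epsilon n)$. Lemmas \ref{lem:rest}, \ref{lem:lift} and \ref{lem:cut} give
\begin{equation}\label{final1}
\frac{J_\star-j}{6\pi^2\epsilon^2\rho^2\tau^6N}=\frac{2\mu_\star}{5\nu}+O\Big(\tau+\frac\rho{\tau^6}+\frac\epsilon{\rho^2\tau^6}\Big),
\end{equation}
where $j:=12\pi^2n-6\pi^2\epsilon^2\rho^2(\|Y\|^2+4\|A\|^2)$.

In case (ii), let $n=N$ and $Y=\tau^2Z^-$. Put $B_1:=\frac\kappa{12\pi}[A,Y]$. Since $[A,\cdot]$ is skew-adjoint,
\[\kappa\|[A,K]\|^2+24\pi\ip K{B_1}=\kappa\big(f(K)-\|Y\|^2\big).\]
Round the scalar in $B_1$ as before to obtain $\tilde B$, and set $R_d:=-\cay(\epsilon^2\tilde B)\cay(\epsilon A)$. For small $\tau$ and $\epsilon$, we have $R_d=-e^{\epsilon^2B}e^{\epsilon A}$ with $B=B_1+O_\op(\epsilon)$ and $\|B\|_\op\le1$. Lemmas \ref{lem:spin} and \ref{lem:cut} give
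\begin{equation}\label{final2}
\frac{J_\star-j}{\kappa\epsilon^2\tau^6N}=\frac{2\mu_\star}{5\nu}+O\Big(\tau+\frac\epsilon{\tau^6}\Big),
\end{equation}
where now $j:=12\pi^2n-\kappa\epsilon^2\|Y\|^2$.

In both cases $J_\star=O(n)$. An approximation within $1+c\epsilon^2$ therefore has additive error $O(c\epsilon^2n)$. Since $\epsilon$ is fixed, the reduction may contain rational values of $\pi$ and $\kappa$ that are accurate to $\epsilon^3$. Using them in \eqref{final1} and \eqref{final2} does not change the error terms. Choose $\tau$, then $\rho$, and then $\epsilon_0$ and $c$ small enough. The approximation then determines $\mu_\star/\nu$ with error less than $\gamma_0/2$, which solves the NP-hard problem of section \ref{sec:prel}. With $p$ the least admissible prime, the construction takes polynomial time.
\end{proof}

\begin{remark}
The cost $J_e$ needs only one spectral decomposition of $R_d$. So for the bodies \eqref{body} and small $\epsilon$, the best factor achievable in polynomial time lies between $1+c\epsilon^2$ and $1+20\epsilon^2$, unless $\mathrm P=\mathrm{NP}$. For a spherical body at rest the eigenaxis maneuver is optimal. A small departure from either assumption makes the problem hard.
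\end{remark}

\begin{remark}
In case (ii), the data are complex-linear. So are the matrix and the trajectory that give the upper bounds in Lemmas \ref{lem:cut} and \ref{lem:spin}. Hence the same hardness holds on the unitary group $U(n/2)$. There the cost is the squared rate of change of a Hamiltonian, as for the quantum splines of \cite{bhm}.
\end{remark}

\section{Consequences for Differential Dynamic Programming}\label{sec:ddp}
In \cite{bt}, DDP is applied to a forward Euler discretization with a terminal penalty. In dimension $n$, with $\Delta t=1/H$, $R^0=I$ and $\Omega^0=0$, the dynamics are
\begin{equation}\label{euler}
\begin{split}
R^{k+1}&=R^k\exp(\Delta t\,\Omega^k),\\
\II\Omega^{k+1}&=\II\Omega^k+\Delta t\big([\II\Omega^k,\Omega^k]+u^k\big).
\end{split}
\end{equation}
For a terminal weight $w$, let $J^H_\star$ be the minimum of
\[\Delta t\sum_{k=0}^{H-1}\|u^k\|^2+w\big(\|I-R_d^\top R^H\|^2+\|\Omega^H\|^2\big).\]
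This is a smooth, unconstrained problem in finitely many variables.

\begin{cor}\label{cor:ddp}
Let $\epsilon$ and $c$ be as in Theorem \ref{th:hard}, and let $\Lambda=\Lambda_\epsilon$ and $H=w=n^3$. Then it is NP-hard to approximate $J^H_\star$ within a factor $1+c\epsilon^2/2$.
\end{cor}
\begin{proof}
See appendix \ref{app:ddp}.
\end{proof}

The corollary concerns the problem, so it applies to every implementation of DDP. Unless $\mathrm P=\mathrm{NP}$, no choice of connection, regularization, line search or restart rule gives a deterministic polynomial-time method that always reaches a cost within this factor of the optimum. The same is true of randomized variants, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Conclusion}\label{sec:conc}
We have shown that globally optimal control of a fully actuated rigid body is NP-hard to approximate when the dimension is part of the input. For rest-to-rest maneuvers of nearly spherical bodies, the unavoidable worst-case loss is quadratic in the asymmetry, and the eigenaxis maneuver attains that order. Minimum-acceleration interpolation for the bi-invariant metric is hard to approximate as well.

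These are worst-case results for growing $n$. They do not say that a single three-dimensional maneuver, or a typical target, is difficult. The constants $c$ and $\epsilon_0$ given by the proof are very small, and the exact approximation threshold remains open. It would also be useful to know whether the problem becomes tractable when all rotation angles of the target stay away from $\pi$.

\appendices

\section{Proof of Lemma \ref{lem:forms}}\label{app:forms}
(i) Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$, and write $\dot z=\sum_{j\ge1}c_jP_j$. The primitive of $P_j$ that vanishes at both ends is $-t(1-t)\dot P_j/(j(j+1))$. For the weight $1/(t(1-t))$, these primitives are orthogonal, with squared norms $1/(j(j+1))$. Hence
\[Q_1(z)=\sum_{j\ge1}\Big(1-\frac2{j(j+1)}\Big)\|c_j\|^2.\]
The coefficient is $0$ for $j=1$, and at least $\frac23$ otherwise. Also $c_1P_1=\ddot\sigma\bar z$.

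(ii) The antiperiodic extension of $g$ has a Fourier series whose frequencies are odd multiples of $\pi$. The form $Q_2$ is diagonal in this basis. It vanishes at the frequency $\pi$, and is at least $\frac89\int\|g'\|^2ds$ on the span of the others.

(iii) Let $\eta:=\sqrt{Q_2(g)}$ and $G:=g(\frac12)$. The $H^1$ norm controls point values. Evaluating the approximation in (ii) at $s=0$ and $s=\frac12$ shows that $g$ is within $C\eta$ of $\cos(\pi s)I+\sin(\pi s)G$ in $H^1$. At $s=\frac14$, it follows that $F:=(I+G)/\sqrt2$ is within $C\eta$ of an orthogonal matrix. Since $\|F\|_\op\le\sqrt2$, we get $\|\sym G\|=\|F^\top F-I\|\le C\eta$.

The dimension is even, so $G\in SO(n)$ is an orthogonal sum of planar rotations by angles $\phi_j\in[0,\pi]$. Replace each angle by $\pi/2$ to obtain $K\in\cK_n$. Then
\[\|G-K\|^2=4\sum_j(1-\sin\phi_j)\le4\sum_j\cos^2\phi_j,\]
and the right-hand side equals $2\|\sym G\|^2$. This proves the first bound. With $g_K:=e^{\pi sK}$, we have
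\[g^\top g'-\pi K=g^\top(g'-g_K')+(g-g_K)^\top g_K',\]
which proves the second. The third is analogous.

\section{Proof of Lemma \ref{lem:spin}}\label{app:spin}
\emph{Step 1: a scalar problem.} Let $a\in\mathbb R$, and let $r$ be a complex function with $\|r\|_*^2:=\int|r|^2/\dot\sigma\,dt<\infty$. Define
\[\Phi(a,r):=\inf\big\{Q_1(d+a\pi t\dot\sigma)+12Q_2(h)\big\},\]
over complex functions $d\in H_0^1$ and $h$ such that
\begin{equation}\label{scalar}
\dot h=-\mathrm i\pi\dot\sigma h+e^{\mathrm i\pi\sigma}d+r,\qquad h(0)=h(1)=0.
\end{equation}
The constraint is linear and the forms are nonnegative, so $\sqrt\Phi$ is a seminorm. The choice $d=-\dot\sigma e^{-2\mathrm i\pi\sigma}\int e^{\mathrm i\pi\sigma}r\,dt$ is feasible, and shows that $\Phi(0,r)\le C\|r\|_*^2$. With $\kappa:=\Phi(1,0)$, the triangle inequality gives
\begin{equation}\label{Phi}
\Phi(\epsilon,r)\ge\kappa\epsilon^2-C\epsilon\|r\|_*.
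\end{equation}

We claim that $\kappa>0$. Otherwise, by Lemma \ref{lem:forms}, a minimizing sequence satisfies $d/\dot\sigma=\alpha-\pi t+o(1)$ in $L^2(ds)$ and $h=\beta\sin(\pi s)+o(1)$ in $H^1(ds)$. Here $\alpha$ and $\beta$ are constants that may vary along the sequence. Equation \eqref{scalar} reads $h'+\mathrm i\pi h=e^{\mathrm i\pi s}d/\dot\sigma$. It gives $\pi\beta=\alpha-\pi t+o(1)$ in $L^2(ds)$, which is impossible because $t$ is not constant.

\emph{Step 2: expansion of the cost.} Write a feasible path as $R=e^{\sigma\epsilon^2B}Ge^{t\epsilon A}$. Feasibility means that $G$ joins $I$ to $-I$ and that $\xi:=G^\top\dot G\in H_0^1$. Put
\[b:=\dot\sigma G^\top BG,\qquad z:=e^{-t\epsilon A}\xi e^{t\epsilon A}.\]
Then
\begin{equation}\label{Om}
\Omega=\epsilon A+z+\epsilon^2e^{-t\epsilon A}be^{t\epsilon A}.
\end{equation}
Since $\|z\|=\|\dot G\|$, we have the exact identity
\begin{equation}\label{sos}
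J_0:=\int\|\dot z\|^2dt=12\pi^2n+Q_1(z)+12Q_2(G).
\end{equation}

For $K\in\cK_n$, set $E:=[K,A]$, $\delta:=\xi-\pi\dot\sigma K$ and $\gamma:=G-e^{\pi\sigma K}$. Suppose that
\begin{equation}\label{near}
\|\delta\|_{H^1(dt)}+\|\gamma\|_{H^1(ds)}\le C\epsilon\sqrt n.
\end{equation}
Then $\|b\|_{H^1}\le C\sqrt n$, and $\dot z=\pi\ddot\sigma K+O(\epsilon\sqrt n)$ in $L^2$. By \eqref{Om} and an integration by parts,
\begin{align*}
J-J_0&=2\pi\epsilon^2\int\ddot\sigma\ip K{\dot b}dt+O(\epsilon^3n)\\
&=24\pi\epsilon^2\ip KB+O(\epsilon^3n).
\end{align*}
Moreover, $z=\pi\dot\sigma K+\delta+\epsilon\pi t\dot\sigma E+O(\epsilon^2\sqrt n)$ in $H^1$. So \eqref{sos} and Lemma \ref{lem:forms} give
\begin{equation}\label{Jexp}
\begin{split}
J={}&12\pi^2n+24\pi\epsilon^2\ip KB\\
&+Q_1(\delta+\epsilon\pi t\dot\sigma E)+12Q_2(\gamma)+O(\epsilon^3n).
\end{split}
\end{equation}
The equation $\dot G=G\xi$ becomes
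\begin{equation}\label{constraint}
\dot\gamma=\pi\dot\sigma\gamma K+e^{\pi\sigma K}\delta+\gamma\delta.
\end{equation}

The matrix $E$ anticommutes with $K$. For real $\alpha,\beta$, write $(\alpha+\mathrm i\beta)\cdot E:=\alpha E+\beta KE$. These matrices are skew, and have norm $|\alpha+\mathrm i\beta|\|E\|$. On their span, left and right multiplication by $K$ act as $\mathrm i$ and $-\mathrm i$. Both multiplications are skew-adjoint, so they commute with the orthogonal projection onto this span.

\emph{Step 3: upper bound.} Take $(d,h)$ feasible for $\Phi(1,0)$, with value at most $\kappa+\epsilon$. Adding a multiple of $(\pi\dot\sigma,\sin\pi\sigma)$ changes neither the constraint nor the value. We may thus assume that $d+\pi t\dot\sigma$ has mean zero, and then $\|d\|_{H^1}\le C$ by Lemma \ref{lem:forms}-(i).

Given $K$, set $y:=\epsilon(e^{\mathrm i\pi\sigma}h)\cdot E$ and $G:=e^ye^{\pi\sigma K}$. By \eqref{scalar}, $\dot y=\epsilon(e^{2\mathrm i\pi\sigma}d)\cdot E$. Thus $y$ and $\dot y$ vanish at both ends, and the path is feasible. The operator norms of $y$, $\dot y$ and $\ddot y$ are at most $C\epsilon$, $C\epsilon|d|$ and $C\epsilon(|d|+|\dot d|)$. Expanding $e^y$ gives $\delta=\epsilon d\cdot E$ and $\gamma=\epsilon h\cdot E$, up to $O(\epsilon^2\sqrt n)$ in the norms of \eqref{near}. Hence \eqref{near} holds, and \eqref{Jexp} yields the upper bound.

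\emph{Step 4: lower bound.} By Step 3, we may assume that $J\le12\pi^2n+C\epsilon^2n$. Then $\sup\|\Omega-\epsilon A\|\le C\sqrt n$. By \eqref{Om}, the quantities $\sup\|\xi\|$, $\|b\|_{H^1}$ and $\|\xi\|_{H^1}$ are in turn $O(\sqrt n)$, and $J_0=J+O(\epsilon^2n)$. So \eqref{sos} gives $Q_1(z)+Q_2(G)\le C\epsilon^2n$.

Take $K$ from Lemma \ref{lem:forms}-(iii). It gives the bound on $\gamma$ in \eqref{near}, and $\int\xi\,dt=\pi K+O(\epsilon\sqrt n)$. Since $z-\xi=O(\epsilon\sqrt n)$ in $H^1$, Lemma \ref{lem:forms}-(i) gives the bound on $\delta$. Thus \eqref{Jexp} applies.

If $E=0$, we are done. Otherwise, let $d\cdot E$, $h\cdot E$ and $r\cdot E$ be the projections of $\delta$, $\gamma$ and $\gamma\delta$. By \eqref{constraint}, they satisfy \eqref{scalar}. We have $|r|\|E\|^2\le2\|E\|_\op\|\gamma\|\|\delta\|$. Together with \eqref{near} and $Q_1(\delta)\ge0$, this gives $\|r\|_*\|E\|^2\le C\epsilon^2n$. The forms $Q_1$ and $Q_2$ are nonnegative and act componentwise, so projection does not increase them. By \eqref{Phi},
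\begin{align*}
Q_1(\delta+\epsilon\pi t\dot\sigma E)+12Q_2(\gamma)&\ge\|E\|^2\Phi(\epsilon,r)\\
&\ge\kappa\epsilon^2\|E\|^2-C\epsilon^3n.
\end{align*}
Substituting this in \eqref{Jexp} completes the proof.

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
Let $\eta^2:=\sum_j\|[U_j,X]\|^2$. Conjugation by $U_4,\dots,U_9$ defines a unitary representation of $SL_3(\mathbb Z)$, which factors through $SL_3(\mathbb F_p)$. The average $\hat X$ of $X$ over this finite group is a contraction, and property (T) gives $\|X-\hat X\|\le C\eta$.

The action on the projective plane is doubly transitive. Its commutant is therefore spanned by $I_q$ and the rank-one projection $\Pi$ onto the constant vectors. Hence $\hat X=P\otimes(I_q-\Pi)+Q\otimes\Pi$, where $P$ and $Q$ are $\nu\times\nu$ contractions. It follows that
\[\|X-P\otimes I_q\|\le C\eta+\|P-Q\|\le C\eta+2\sqrt\nu.\]
For $v\ne w$, the matrices $S^v$ and $S^w$ have disjoint supports. So
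\[2q\sum_{v\ne w}|P_{vw}|^2=\|[U_{10},P\otimes I_q]\|^2\le C(\eta^2+\nu).\]
We take $x$ to be the diagonal of $P$.

\section{Proof of Lemma \ref{lem:lift}}\label{app:lift}
Write $K=\left[\begin{smallmatrix}P&X\\-X^\top&Q\end{smallmatrix}\right]$. Adding $\frac12\rho^2(\|Y\|^2+4\|A\|^2)$ to the objective gives
\begin{align*}
F(K):={}&\|P-\rho A\|^2+\|Q+\rho A\|^2\\
&-\rho^2\ip{[A,X]}Y+\tfrac12\rho^2\|Y\|^2.
\end{align*}
We must show that $\min F=\frac12\rho^2f_\star+O(\rho^3N)$.

For the upper bound, let $V$ be an orthogonal minimizer of $f$. Set $K_0:=\left[\begin{smallmatrix}0&V\\-V^\top&0\end{smallmatrix}\right]$ and
\[W:=\tfrac12\diag\big(A+VAV^\top,\,-A-V^\top AV\big).\]
Then $W$ anticommutes with $K_0$. So $K:=K_0e^{-\rho K_0W}$ lies in $\cK_{2N}$, and $K=K_0+\rho W+O_\op(\rho^2)$. Each of the first two terms of $F(K)$ equals $\frac14\rho^2\|[A,V]\|^2+O(\rho^3N)$. This proves the upper bound.

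For the lower bound, let $K$ minimize $F$. The block $X$ is a contraction, and $K^2=-I$ gives $PX+XQ=0$ and $XX^\top=I-PP^\top$. The first identity implies
\[(P-\rho A)X+X(Q+\rho A)=-\rho[A,X].\]
Thus the first two terms of $F$ sum to at least $\frac12\rho^2\|[A,X]\|^2$, and $F(K)\ge\frac12\rho^2f(X)$.

Since $F(K)\le C\rho^2N$, we have $\|P\|\le C\rho\sqrt N$. Let $s_i\in[0,1]$ be the singular values of $X$, and let $V$ be an orthogonal polar factor. Then
\[\|X-V\|^2=\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)=\|P\|^2.\]
Hence $f(X)\ge f(V)-C\rho N\ge f_\star-C\rho N$.

\section{Proof of Corollary \ref{cor:ddp}}\label{app:ddp}
We show that $|J^H_\star-J_\star|\le C$ for all large $n$. This suffices. Indeed, $J_\star\ge n$ on the instances of Theorem \ref{th:hard}-(i), and we can make $n$ exceed any constant by increasing $p$.

We start with a comparison of the two models. Suppose that
\begin{equation}\label{apriori}
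\Omega(0)=0,\quad\sup\|\Omega\|\le C\sqrt n,\quad\|\dot\Omega\|_{L^2}\le Cn.
\end{equation}
Let $\Omega^k:=\Omega(k\Delta t)$, and let $u$ and $\{u^k\}$ be the controls that generate $\Omega$ and $\{\Omega^k\}$. We view sequences as step functions. Then $\Omega$ and $\{\Omega^k\}$ differ by $O(n\Delta t)$ in $L^2$. For two attitude paths starting at $I$, differentiating $R_1R_2^\top$ gives
\begin{equation}\label{lip}
\|R_1(1)-R_2(1)\|\le\int\|\Omega_1-\Omega_2\|dt.
\end{equation}
So $\|R(1)-R^H\|=O(n\Delta t)$. The gyroscopic terms differ by $O(n^{3/2}\Delta t)$ in $L^2$. Up to this error, $\{u^k\}$ equals the stepwise average of $u$, and it equals $u$ itself if $\Omega$ is linear on each step.

Take a feasible control for \eqref{prob} with $J\le J_\star+1=O(n)$. Since $\|\dot m\|=\|u\|$, it satisfies \eqref{apriori}. The comparison gives
\[J_\star^H\le(\sqrt J+Cn^{3/2}\Delta t)^2+Cwn^2\Delta t^2\le J_\star+C.\]

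Conversely, take an optimal discrete control, whose cost is $O(n)$. Let $M^k:=\II\Omega^k$. Since $[M^k,\Omega^k]$ is orthogonal to $M^k$,
\[\|M^{k+1}\|\le(1+C\Delta t^2\|M^k\|^2)\|M^k\|+\Delta t\|u^k\|.\]
As $n\Delta t$ is small, induction gives $\|M^k\|\le2\Delta t\sum_j\|u^j\|=O(\sqrt n)$. So the piecewise linear interpolant $\Omega$ satisfies \eqref{apriori}. The terminal penalty and the comparison give
\[\|\Omega(1)\|+\|R(1)-R_d\|=O(1/n).\]

We remove these errors in two steps. First, subtract $t\Omega(1)$ from $\Omega$. By \eqref{lip}, the attitude error remains $O(1/n)$. Second, replace $R$ by $e^{\sigma B}R$, where $e^B=R_dR(1)^\top$ and $\|B\|=O(1/n)$. This adds $\dot\sigma R^\top BR$ to $\Omega$. Each step changes $u$ by $O(n^{-1/2})$ in $L^2$, and the result is feasible for \eqref{prob}. Hence $\sqrt{J_\star}\le\sqrt{J_\star^H}+Cn^{-1/2}$, and so $J_\star\le J^H_\star+C$.

\end{document}
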